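# A Square-Root Law for Balancing Utility and Fairness in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bicriteria Submodular Maximization (BSM) selects $k$ items for a population divided into $c$ groups. It seeks both a high average utility and a high utility for the worst-off group. Known constant-factor algorithms either exceed the budget $k$ or need far fewer groups than items. With more groups than items, no approximation is possible in general.

We determine the approximability between these regimes, up to absolute constants. For $c\le k$, let $\sigma=(k-c+1)/k$. Using at most $k$ items, the utility–fairness frontier can be approximated in polynomial time with a utility factor $\alpha$ and a fairness factor $\beta$ precisely when $\beta=O(\sqrt\sigma)$ and $\alpha\beta=O(\sigma)$. The algorithm handles all monotone submodular utilities and all $c\le k$. The matching NP-hardness holds for every fixed $\sigma$, already for maximum coverage. In particular, the best factor for robust submodular maximization is $\Theta(\sqrt\sigma)$. We also show that, for $c\le k$, the $p$-mean of the group utilities has a constant-factor approximation if and only if $p\ge0$, unless $\mathrm P=\mathrm{NP}$.

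## 1 Introduction

A few items often have to serve a whole population, as with seeds in a social network or service points in a city. A choice that is good on average may then leave some group with almost nothing. Wang, Li, Bonchi, and Wang [21] model this tension as *Bicriteria Submodular Maximization* (BSM). Each user has a monotone submodular utility, and the users form $c$ groups. One selects $k$ items to maximize the population average $f$ while keeping the smallest group average $g$ above a threshold.

Their two algorithms have instance-dependent guarantees, and the stronger guarantee uses $k\ln(c/\varepsilon)$ items. This leaves the basic question open: how much utility and fairness can an efficient algorithm guarantee with only $k$ items?

The answer is known at two extremes. When $k$ is much larger than $c\log c$, factors close to $1-1/e$ are possible [16]. When $c$ exceeds $k$, deciding whether every group can receive anything is the Hitting Set problem [11]. In between lies the situation of a city that opens 120 facilities for 100 districts. For this range, the best general factor we know of in the literature is of order $1/c$, obtained by splitting the budget equally.

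**Contributions & Roadmap.** For $c\le k$, define the *slack*
$$\sigma:=\frac{k-c+1}{k}.$$
It is the fraction of the budget left for one group after every other group has taken one item. A *solution* is a set of at most $k$ items. A list of solutions is an *$(\alpha,\beta)$-frontier* if, for every solution $O$, it contains some $S$ with $f(S)\ge\alpha f(O)$ and $g(S)\ge\beta g(O)$. Such a list approximates BSM for all thresholds at once.

**Theorem 1.**

(a) *For every instance with $c\le k$ and every $\delta\in[\sigma,\sqrt\sigma]$, a randomized polynomial-time algorithm computes a $\big(\frac{\sigma}{576\delta},\frac{\delta}{576}\big)$-frontier with high probability.*

(b) *Fix a rational $\sigma_0\in(0,1/2]$ and $\alpha,\beta\in(0,1]$. If $\beta>10\sqrt{\sigma_0}$ or $\alpha\beta>30\sigma_0$, then computing an $(\alpha,\beta)$-frontier is NP-hard on maximum coverage instances with $\sigma\ge\sigma_0$.*

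Both objectives therefore have constant factors whenever $c/k$ is bounded away from $1$. As $c/k$ approaches $1$, the best fairness factor decays like $\sqrt\sigma$. Insisting on a constant utility factor lowers it to order $\sigma$. This trade-off is purely computational, because the benchmark $O$ attains both of its values simultaneously.

The square root arises as follows. Giving each group one item leaves about $\sigma k$ spare items. A good solution may free $k/R$ more, because some groups are served by many small contributions from items chosen for others. This coordination can be hard to find, and its fractional imitation gives those groups only a $1/R$ share. An algorithm must either accept fairness $1/R$ or work with only a $\sigma R$ fraction of the freed items. The two losses meet at $R=\sigma^{-1/2}$.

In summary, the paper contains:

1. A reduction from Label Cover that proves Theorem 1(b) (Section 3).
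2. A matching rounding algorithm that never exceeds the budget, even for $c=k$ (Section 4.1).
3. A deterministic $1/32$-approximation for the Nash welfare of $c\le k$ groups (Section 4.2), and a proof that $p$-means with $p<0$ have no constant factor (Appendix A).

## 2 Related Work

**Robust Submodular Maximization (RSM).** RSM maximizes $g$ alone. For $c=1$, the optimal factor is $1-1/e$ [7, 12]. Chekuri, Vondrák, and Zenklusen [5] obtained $1-1/e-\varepsilon$ for constant $c$. Udwani [19] approached $1-1/e$ for $c=o(k/\log^3k)$; see also [18]. Spaeh and Miyauchi [16] obtained $1-1/e-\varepsilon$ for $k\ge108\,\varepsilon^{-3}c\log c$. For general $c\le k$, equal splitting gives $1-e^{-\lfloor k/c\rfloor/k}$; see [10]. Our constants are much weaker than $1-1/e$, so these algorithms remain preferable when there are few groups.

**Submodular Optimization with Covering Constraints.** Ohsaka and Matsuoka [13] treated one objective and one covering constraint. Wang et al. [21] used $k+1$ groups to show that fair solutions can be arbitrarily worse than the *unconstrained* optimum of $f$. We therefore compare with actual solutions, following the approximate Pareto sets of [14]. Rounding followed by greedy repair was used for multiple covering constraints in [2, 4]. For fixed accuracy, the rounding lemma of Bajpai, Chekuri, and Kulkarni [2] adds $O(c\log c)$ items, which can exceed our entire budget.

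**Fair Allocation of Public Goods.** Garg, Kulkarni, and Murhekar [9] studied the selection of $k\ge c$ public goods for $c$ agents. They gave an $O(c)$-approximation for Nash welfare with additive utilities. Section 4.2 improves this to a constant, also for submodular utilities. It builds on local search for smoothed Nash welfare [6] and on the device of crediting each agent with its best item [8].

**Techniques.** Lemma 4 combines the multi-objective continuous greedy algorithm [5] with the lossless treatment of a linear term [17]. The variance bound in Lemma 5 is the standard self-bounding argument [3, 20]. Lemma 6 uses a greedy prefix to make marginals small, as in [2]. Our reduction adapts Feige's partition gadget [7], and its selector groups resemble the dummy agents of [9]. The new ingredients are the way the reduction hides budget savings and the rounding scheme that recovers them to the matching extent.

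## 3 Problem Statement

Let $V$ be a set of $n\ge k$ items and $U$ a set of $m$ users, partitioned into groups $U_1,\dots,U_c$. Each user $u$ has a normalized, monotone, submodular utility $f_u:2^V\to\mathbb R_{\ge0}$, given by a value oracle. Define
$$f_i(S):=\frac1{|U_i|}\sum_{u\in U_i}f_u(S),\qquad f(S):=\frac1m\sum_{u\in U}f_u(S),\qquad g(S):=\min_{i\in[c]}f_i(S).$$
Since $f$ is a convex combination of the $f_i$,
$$g(S)\le f(S)\le\max_i f_i(S).\tag{1}$$
We write $\varphi(v\mid S):=\varphi(S\cup\{v\})-\varphi(S)$. Every normalized submodular $\varphi$ satisfies
$$\sum_{v\in S}\varphi(v\mid S\setminus\{v\})\le\varphi(S).\tag{2}$$
By monotonicity, any solution can be padded to exactly $k$ items. Let $\mathtt{OPT}_g$ be the maximum of $g$ over all solutions.

**Problem (BSM [21]).** Given $\tau\in[0,1]$, find a solution $S^*$ that maximizes $f$ subject to $g(S^*)\ge\tau\cdot\mathtt{OPT}_g$.

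For every $\tau$, an $(\alpha,\beta)$-frontier contains a solution with $f(S)\ge\alpha f(S^*)$ and $g(S)\ge\beta\tau\cdot\mathtt{OPT}_g$.

The restriction $c\le k$ is essentially necessary. Start from the Hitting Set instances of [11]. Add $j$ groups, each served only by its own new item, and increase $k$ by $j$. This shows that, for every fixed $\varepsilon>0$, deciding whether $\mathtt{OPT}_g>0$ is NP-hard with $c\le(1+\varepsilon)k$.

We now analyze the hardness for $c\le k$. A *Label Cover* instance is a biregular bipartite graph with sides $A,B$, together with a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$. We use the following result [1, 7, 15]:

> For every $\eta>0$ there are finite alphabets $\Sigma_A,\Sigma_B$ for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most an $\eta$ fraction of them.

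**Lemma 2.** *Fix integers $R,\Gamma\ge2$ and $\varepsilon\in(0,1)$, and let $\eta=2\varepsilon^2/R^2$. From a Label Cover instance one can construct in polynomial time $2N$ weighted coverage functions on a common item set, where $N$ is a multiple of any prescribed constant, with the following properties.*

(i) *For a yes-instance, some set of $2N-N/R$ items gives value $1$ to $N/R$ functions and value $\Gamma$ to all others.*

(ii) *For a no-instance, if $S$ gives positive value to all functions and value below $4/R$ to exactly $j$ of them, then $|S|\ge2N-\varepsilon N-j$.*

*Proof.* Let $\Omega$ be the set of maps $\omega:\Sigma_B\to[R]$. Replacing every vertex on one side by the same number of twins preserves biregularity. It also preserves the optimum, because twins have the same best label once the other side is labeled. Doing this on both sides, we may assume that $|A|=|B|\,|\Omega|=N$, with the required divisibility. Let $\Delta$ be the degree of the vertices in $B$.

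There is a *label item* $(a,e)$ for each $a\in A$ and $e\in\Sigma_A$. There is a *private item* for each pair $(b,\omega)\in B\times\Omega$. The functions are of two kinds.

- The *selector* of $a\in A$ has value $\Gamma$ if some item $(a,e)$ is chosen, and $0$ otherwise.
- The *test* $(b,\omega)$ has value $\Gamma$ if its private item is chosen. Otherwise, its value is the fraction of neighbors $a$ of $b$ for which some chosen item $(a,e)$ has $\omega(\pi_{ab}(e))=1$.

A selector is a coverage function with one element. A test is a coverage function with $\Delta$ elements of weight $1/\Delta$ and one of weight $\Gamma-1$, all covered by the private item.

For (i), choose the $N$ label items of a satisfying labeling, and let $z_b$ be the label of $b$. The $N/R$ tests with $\omega(z_b)=1$ have value $1$. Add the private items of all other tests.

For (ii), let $S_a$ be the set of labels chosen for $a$. It is nonempty because the selector of $a$ is positive. Put $X=\sum_a(|S_a|-1)$. Let $K$ count the tests that reach $4/R$ although their private item is not in $S$. Then $S$ contains $N+X$ label items and at least $N-K-j$ private items. It suffices to prove $K\le X+\varepsilon N$.

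Let $m_b\ge1$ be the average of $|S_a|$ over the neighbors of $b$. Biregularity gives $\sum_b(m_b-1)=|B|X/N$. Hence at most $|B|X/N$ vertices have $m_b>2$, and they carry at most $X$ tests. Set $w_b=0$ for these vertices.

Now suppose that $m_b\le2$. For $z\in\Sigma_B$, let $w_{b,z}$ be the fraction of neighbors $a$ with $z\in\pi_{ab}(S_a)$. Then $\sum_zw_{b,z}\le2$. Put $w_b=\max_zw_{b,z}$. Without its private item, the test $(b,\omega)$ has value at most
$$Z(\omega)=\sum_zw_{b,z}\,\mathbf 1[\omega(z)=1].$$
For uniform $\omega$, we have $\mathbb EZ\le2/R$ and $\operatorname{Var}Z\le2w_b/R$. Chebyshev's inequality gives $\Pr[Z\ge4/R]\le Rw_b/2$. Consequently,
$$K\le X+\frac{NR}{2}\cdot\frac1{|B|}\sum_bw_b.\tag{3}$$

Label each $a$ uniformly at random from $S_a$. Label each $b$ with $m_b\le2$ by a $z$ attaining $w_b$, and label the rest arbitrarily. For $b$ with $m_b\le 2$, let $A_b$ be its $w_b\Delta$ neighbors with $z\in\pi_{ab}(S_a)$. By the Cauchy–Schwarz inequality, the expected number of satisfied edges at $b$ is at least
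$$\sum_{a\in A_b}\frac1{|S_a|}\ge\frac{(w_b\Delta)^2}{2\Delta}=\frac{\Delta w_b^2}{2}.$$
In a no-instance, the average of $w_b^2$ is therefore at most $2\eta$. The average of $w_b$ is then at most $\sqrt{2\eta}=2\varepsilon/R$, and (3) gives $K\le X+\varepsilon N$. ∎

*Proof of Theorem 1(b).* Apply Lemma 2 with $\Gamma=2$, $\varepsilon=\sigma_0$, and $\sigma_0N$ an integer. Set
$$c=2N+1,\qquad k=2N+4\sigma_0N.$$
The slack is $4\sigma_0N/k\ge\sigma_0$. The first $2N$ groups have the functions of the lemma. The last group has the function $\kappa|S\cap W|$, where $W$ is a set of $k$ new items. We choose $R$ and $\kappa$ below.

To obtain a maximum coverage instance, clear denominators and replace each element of weight $w$ by $w$ users. Then pad all groups to the same size with users that no item covers. This takes polynomial time and scales all functions by one common factor, which we ignore. Thus $cf=\sum_if_i$.

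Lemma 2 has two consequences.

- In a yes-instance, some solution $O$ gives value at least $1$ to the first $2N$ groups and contains $N/R$ items of $W$.
- In a no-instance, every solution with $g(S)\ge4/R$ contains at most $5\sigma_0N$ items of $W$.

Suppose that $\beta>10\sqrt{\sigma_0}$. Take $R=\lceil\sigma_0^{-1/2}\rceil\le2\sigma_0^{-1/2}$ and $\kappa=R/N$. In a yes-instance, $g(O)\ge1$, so the frontier contains a solution with $g(S)\ge\beta$. In a no-instance,
$$\mathtt{OPT}_g\le\max\{4/R,\;5\sigma_0R\}\le10\sqrt{\sigma_0}<\beta.$$

Suppose instead that $\alpha\beta>30\sigma_0$. Take $R=\lceil4/\beta\rceil\le5/\beta$ and $\kappa=4N$. In a yes-instance, $g(O)\ge1$ and $cf(O)\ge\kappa N/R$. The frontier then contains a solution with
$$g(S)\ge4/R\quad\text{and}\quad cf(S)\ge\alpha\beta\kappa N/5>6\sigma_0\kappa N.$$
The first $2N$ functions always sum to at most $\kappa$. So in a no-instance, $g(S)\ge4/R$ implies $cf(S)\le\kappa(5\sigma_0N+1)\le6\sigma_0\kappa N$.

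In both cases, inspecting the frontier decides the Label Cover instance. ∎

The first case concerns $g$ alone, so it is a hardness result for RSM. The solution $O$ has only $2N$ items, so both gaps persist with $k=2N+1$. Since $\sigma_0$ is arbitrary, RSM with $c=k$ has no constant factor unless $\mathrm P=\mathrm{NP}$.

## 4 Algorithms

We first prove Theorem 1(a) (Section 4.1). We then consider Nash welfare, for which no slack is needed (Section 4.2).

### 4.1 The Claim-and-Repair Algorithm for BSM

Fix $\delta\in[\sigma,\sqrt\sigma]$. Throughout the analysis of Algorithm 1, let
$$\alpha:=\frac{\sigma}{288\delta},\qquad\beta:=\frac{\delta}{288},$$
so that $\alpha\ge\beta$. For now, assume that we know targets $0<t\le T$ such that some solution $O$ has $g(O)\ge t$ and $f(O)\ge T$.

An item is *heavy* for group $i$ if it alone gives that group $\beta t$. Define
$$H_i:=\{v:f_i(\{v\})\ge\beta t\},\qquad\varphi_i(S):=\min\{1,\;f_i(S\setminus H_i)/t\}.$$
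For the utility objective, let $H_0:=\emptyset$ and $\varphi_0(S):=\min\{1,f(S)/T\}$. Every $\varphi_i$ is normalized, monotone, and submodular.

**Example 3.** Suppose that $c=k$ and each group values only its own large set of interchangeable heavy items. Let a fractional solution spread one unit of mass over each of these sets. Sampling items independently at rate $\lambda>0$ and repairing the missed groups uses about $(\lambda+e^{-\lambda})k>k$ items. Thus the relaxation must account for heavy items without a constant-factor loss. The rounding must also avoid paying twice for one group.

For $x\in\mathbb R^V_{\ge0}$, write $x(H)=\sum_{v\in H}x_v$. Let $P(x)$ contain each $v$ independently with probability $1-e^{-x_v}$. For a normalized monotone submodular $\varphi$ with values in $[0,1]$, put $\Phi(x):=\mathbb E\varphi(P(x))$. Differentiating gives
$$\partial_v\Phi(x)=\mathbb E\,\varphi(v\mid P(x)),$$
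and all second partial derivatives lie in $[-1,0]$. Hence $\Phi$ is monotone and concave along nonnegative directions. In particular, $\Phi(\lambda x)\ge\lambda\Phi(x)$ for $\lambda\in[0,1]$.

**Lemma 4.** *In randomized polynomial time, one can find with high probability $x\in[0,1]^V$ such that $x(V)\le k$ and*
$$x(H_i)+2\Phi_i(x)\ge1-\beta\qquad(i=0,\dots,c).$$

*Proof.* Let $J=\lceil k^2/\beta\rceil$. This is polynomial because $\beta\ge1/(288k)$. Start from $x^0=0$. At step $j$, consider the affine functions
$$\Lambda_i(d)=d(H_i)+\Phi_i(x^j)+d\cdot\nabla\Phi_i(x^j)$$
on the polytope $\{d\in[0,1]^V:d(V)\le k\}$.

We have $\Lambda_i(\mathbf 1_O)\ge1$ for every $i$. This is immediate if $O$ meets $H_i$. Otherwise $\varphi_i(O)=1$, and we take expectations in
$$\varphi_i(O)\le\varphi_i(P(x^j))+\sum_{v\in O}\varphi_i(v\mid P(x^j)).$$

By sampling and Hoeffding's inequality, estimate all values and partial derivatives within $\beta/(4(k+1))$. Every $\Lambda_i$ is then known within $\beta/4$ on the polytope. A linear program finds $d^j$ whose estimated values are all at least $1-\beta/4$. Thus $\Lambda_i(d^j)\ge1-\beta/2$.

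Set $x^{j+1}=x^j+d^j/J$, and finally $x=x^J$. Taylor's theorem gives
$$\Phi_i(x^{j+1})-\Phi_i(x^j)\ge\frac{d^j\cdot\nabla\Phi_i(x^j)}J-\frac{k^2}{2J^2}.$$
Summing over $j$ and using $\Phi_i(x^j)\le\Phi_i(x)$, we obtain
$$\Phi_i(x)\ge1-\frac\beta2-x(H_i)-\Phi_i(x)-\frac{k^2}{2J}.$$
The last term is at most $\beta/2$. ∎

Define the *deficit* $y_i:=\max\{0,1-x(H_i)\}$. Since $\beta\le\delta/3$, Lemma 4 implies
$$\Phi_i(x)\ge y_i/3\quad\text{whenever }y_i\ge\delta.\tag{4}$$
In particular, $\Phi_0(x)\ge1/3$.

A *draw* is a random set containing at most one item. In the next two lemmas, $Q$ is a union of independent draws, and $\varphi$ is normalized, monotone, and submodular with values in $[0,1]$.

**Lemma 5.** *Let $z_v$ be the expected number of draws that select $v$. Then $\mathbb E\varphi(Q)\ge\Phi(z)$. If all singleton values of $\varphi$ are at most $\theta$, then $\operatorname{Var}\varphi(Q)\le\theta\,\mathbb E\varphi(Q)$.*

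*Proof.* Consider one draw with probabilities $(p_v)$, and condition on the union $Y$ of everything else. The draw adds $\sum_vp_v\varphi(v\mid Y)$ in expectation. By submodularity, an independent copy of $P(p)$ adds no more. Replace the draws by such copies one at a time. The final union is distributed as $P(z)$, which proves the first claim.

Let $Z=\varphi(Q)$, and let $Z_j$ be the value when draw $j$ is omitted. Then $0\le Z-Z_j\le\theta$, and $\sum_j(Z-Z_j)\le Z$ by (2). Since $Z_j$ does not depend on draw $j$, the Efron–Stein inequality [3, Theorem 3.1] gives
$$\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2\le\theta\,\mathbb EZ.\qquad∎$$

A greedy repair may require many items. The next lemma shows that it is then rarely needed.

**Lemma 6.** *Suppose that all singleton values of $\varphi$ are below $\theta$ and that $\mathbb E\varphi(Q)\ge12\theta$. Build $D$ greedily from $\emptyset$ until $\varphi(D)\ge\theta$. Then*
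$$|D|\cdot\Pr[\varphi(Q)<\theta]\le1/4.$$

*Proof.* Let $h=|D|\ge2$, and let $D'$ consist of the first $h-1$ greedy items. Their gains are nonincreasing and sum to less than $\theta$. Hence every marginal with respect to $D'$ is at most $\theta/(h-1)$.

Put $\psi(S)=\varphi(S\cup D')-\varphi(D')$. Then $\psi\le\varphi$, and $\mathbb E\psi(Q)=\mu\theta$ for some $\mu\ge11$. By Lemma 5 and Chebyshev's inequality,
$$h\Pr[\varphi(Q)<\theta]\le h\Pr[\psi(Q)<\theta]\le\frac{h}{h-1}\cdot\frac{\mu}{(\mu-1)^2}\le\frac{22}{100}.\qquad∎$$

In Algorithm 1, each group claims up to one unit of heavy mass and makes a single draw from it. Unclaimed mass is sampled at a rate $\lambda$. Groups with large deficits can be served by light items, which saves budget. If there are many such groups, the savings pay for a constant rate. Otherwise the total deficit is $O(\delta k)$, and the slack pays for a rate of order $\sigma/\delta$.

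**Algorithm 1: Claim-and-Repair**

*Input:* targets $t\le T$, parameter $\delta$, failure probability $\zeta$.

1. Compute $x$ by Lemma 4, with failure probability $\zeta/2$.
2. Let $\ell=|\{i\in[c]:y_i\ge\delta\}|$. Set $\lambda=1/8$ if $\ell\ge\delta c/2$, and $\lambda=\sigma/(8\delta)$ otherwise.
3. Set $\rho=x$. For $i=1,\dots,c$, choose $0\le q^i\le\rho$ supported on $H_i$ with total mass $a_i=\min\{1,\rho(H_i)\}$, and subtract $q^i$ from $\rho$.
4. For $i\in[c]$, let $D_i$ be one item of $H_i$ if $H_i\ne\emptyset$. Otherwise, build $D_i$ greedily until $\varphi_i(D_i)\ge\beta$. Build $D_0$ greedily until $\varphi_0(D_0)\ge\alpha$.
5. Repeat $\lceil16(k+1)\ln(2/\zeta)\rceil$ times:
   - For each group $i$, make one draw that selects $v$ with probability $q^i_v/2$. For each item $v$, make one draw that selects it with probability $\lambda\rho_v$. All draws are independent. Let $Q$ be their union and set $S=Q$.
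   - If $|D_0|=1$ or $\varphi_0(Q)<\alpha$, add $D_0$ to $S$.
   - For $i=1,\dots,c$, add $D_i$ to $S$ if $f_i(S)<\beta t$.
   - If $|S|\le k$, return $S$.

The algorithm reports failure if a step cannot be completed or no trial succeeds.

**Theorem 7.** *With probability at least $1-\zeta$, Algorithm 1 returns a solution with $f(S)\ge\alpha T$ and $g(S)\ge\beta t$. Its running time is polynomial in the input size and $\log(1/\zeta)$.*

*Proof.* The running time is immediate. Assume that Step 1 succeeds. The repairs enforce both value bounds, so it remains to bound the size of $S$ in one trial. Note that
$$\frac\delta8\le\frac{\sigma}{8\delta}\le\lambda\le\frac18.\tag{5}$$
The draws select $v$ an expected $\sum_iq^i_v/2+\lambda\rho_v\ge\lambda x_v$ times. Lemma 5 therefore gives
$$\mathbb E\varphi_i(Q)\ge\lambda\Phi_i(x)\qquad(i=0,\dots,c).\tag{6}$$

For $i\in[c]$, define the *charge*
$$C_i:=\lambda(1-a_i)+\mathbb E[\text{items drawn by group }i+\text{items added to repair group }i].$$
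Let $C_0$ be the expected number of items added from $D_0$. Since $\rho(V)\le k-\sum_ia_i$,
$$\mathbb E|S|\le\lambda(k-c)+C_0+\sum_{i=1}^cC_i.\tag{7}$$
Call group $i$ *safe* if $\lambda y_i\ge\delta/8$. Let $B_i=3/4$ for safe groups and $B_i=1+\lambda y_i$ for the others. We first show that $C_i\le B_i$.

*Safe groups.* By (5), a safe group has $y_i\ge\delta$. Then (4) and (6) give $\mathbb E\varphi_i(Q)\ge\delta/24=12\beta$. All singleton values of $\varphi_i$ are below $\beta$, and a repair occurs only if $\varphi_i(Q)<\beta$. By Lemma 6, the expected repair size is at most $1/4$. This also holds when the repair is a single heavy item. Hence
$$C_i\le\lambda(1-a_i)+a_i/2+1/4\le3/4.$$

*Other groups.* A group with $H_i=\emptyset$ has $y_i=1$ and is safe by (5). So here $H_i\ne\emptyset$ and $|D_i|=1$. If the group draws an item, it needs no repair. Its draw and repair therefore use at most one item together. They use none if its own draw is empty and another group draws an item of $H_i$.

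Put $w=\max\{0,1-y_i-a_i\}$. If $w>0$, then $a_i<1$, so group $i$ claimed all the mass remaining in $H_i$. Earlier groups thus claimed mass $x(H_i)-a_i\ge w$ there. By independence, group $i$ uses no item with probability at least
$$\tfrac12\big(1-e^{-w/2}\big)\ge w/6,$$
where the inequality follows from concavity on $[0,1]$. Since $1-a_i\le y_i+w$ and $\lambda\le1/8$,
$$C_i\le\lambda y_i+w/8+1-w/6\le B_i.$$

*The utility repair.* We claim that
$$C_0+\sum_{i=1}^cC_i\le\frac34+\sum_{i=1}^cB_i.\tag{8}$$
If $|D_0|\ge2$, all singleton values of $\varphi_0$ are below $\alpha$. By (4)–(6), $\mathbb E\varphi_0(Q)\ge\lambda/3\ge12\alpha$. Lemma 6 gives $C_0\le1/4$.

If $D_0=\{v\}$, then $f(\{v\})\ge\alpha T\ge\beta t$. By (1), $v$ is heavy for some group $j$. That group is never repaired, so $C_j\le1/2$. Hence $C_0+C_j\le3/2\le B_j+3/4$, which proves (8).

*Total size.* If $\ell\ge\delta c/2$, then $\lambda=1/8$ and exactly $\ell$ groups are safe. Thus
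$$\sum_iB_i\le c-\frac\ell4+\frac{\delta c}{8}\le c.$$
Otherwise, $\sum_{i\in[c]}y_i\le\delta c+\ell\le3\delta c/2$. Thus
$$\sum_iB_i\le c+\frac{\sigma}{8\delta}\cdot\frac{3\delta c}{2}\le c+\frac{3(k-c+1)}{16}.$$
In both cases, (7) and (8) yield
$$\mathbb E|S|\le c+\frac{5(k-c)}{16}+\frac{15}{16}\le k+\frac{15}{16}.$$
Since $|S|$ is an integer, Markov's inequality gives $\Pr[|S|\le k]\ge1/(16(k+1))$. The probability that all trials fail is at most $\zeta/2$. ∎

*Proof of Theorem 1(a).* Let $\mathcal T$ contain the positive numbers $2^jf_i(\{v\})$ and $2^jf(\{v\})$, for $i\in[c]$, $v\in V$, and integers $0\le j\le\log_2k$. Run Algorithm 1 for all pairs $t\le T$ in $\mathcal T$. Choose $\zeta$ small enough for a union bound over these polynomially many pairs. List all returned solutions, together with the greedy solution for $f$.

Consider any solution $O$. If $g(O)=0$, the greedy solution suffices, since it is a $(1-1/e)$-approximation for $f$ [12]. Otherwise, let $t$ and $T$ be the largest members of $\mathcal T$ not exceeding $g(O)$ and $f(O)$, respectively. For each of our functions, the value of $O$ lies between the value of its best item and $k$ times that value. Hence $t\ge g(O)/2$ and $T\ge f(O)/2$. Moreover, $t\le T$ by (1). Theorem 7 now gives the stated factors. ∎

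**Corollary 8.** *For $c\le k$, RSM has a randomized polynomial-time approximation with factor $\sqrt\sigma/576\ge1/(576\sqrt c)$. Given positive targets $t_1,\dots,t_c$ that some solution meets, one can also find a solution with $f_i(S)\ge\sqrt\sigma\,t_i/288$ for all $i$.*

*Proof.* Take $\delta=\sqrt\sigma$. For the first claim, return the member of the frontier with the largest $g$, and note that $c(k-c+1)\ge k$. For the second, apply Theorem 7 to single-user groups with utilities $f_i/t_i$ and $t=T=1$. ∎

The algorithms of [21] set their threshold from an estimate $\mathtt{OPT}'_g\le\mathtt{OPT}_g$. An $(\alpha,\beta)$-frontier can be used in the same way. Among its members with $g(S)\ge\beta\tau\cdot\mathtt{OPT}'_g$, return one with the largest $f$. It satisfies $f(S)\ge\alpha f(S^*)$. Corollary 8 supplies an estimate with $\mathtt{OPT}'_g\ge\sqrt\sigma\cdot\mathtt{OPT}_g/576$.

### 4.2 The Swap-and-Prune Algorithm for Nash Welfare

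Utility and fairness can also be balanced by a single objective, the $p$-mean
$$M_p(S):=\Big(\frac1c\sum_if_i(S)^p\Big)^{1/p},\qquad p\le1.$$
It tends to $g$ as $p\to-\infty$. At $p=0$ it is defined as the geometric mean, or *Nash welfare*. For fixed $p\in(0,1]$, the function $\sum_if_i^p$ is monotone submodular, so the greedy algorithm gives the factor $(1-1/e)^{1/p}$. Appendix A excludes constant factors for $p<0$. Here we settle the boundary $p=0$.

We may assume that no $f_i$ is identically zero. Scaling an $f_i$ does not affect approximation ratios for $M_0$, so we normalize $\max_vf_i(\{v\})=1$. Define
$$\Psi(S)=\sum_i\ln(1+f_i(S)),\qquad\Xi(S)=\sum_i\ln\max\{1,f_i(S)\},\qquad L(S)=\{i:f_i(S)>1\}.$$

**Algorithm 2: Swap-and-Prune**

1. Start from any $k$ items. While swapping one item increases $\Psi$ by more than $(c\ln2)/k$, make that swap. Call the result $S_0$ and set $S=S_0$.
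2. While $|S|+c-|L(S)|>k$, delete from $S$ the item whose removal decreases $\Xi$ least.
3. Return $S$ together with a best single item for each group outside $L(S)$.

**Theorem 9.** *For $c\le k$, Algorithm 2 is a deterministic polynomial-time $1/32$-approximation for $M_0$.*

*Proof.* Since $0\le\Psi\le c\ln(1+k)$, there are at most $k\log_2(1+k)$ swaps. The stopping rule in Step 2 makes the output a solution. We use two elementary bounds:
$$-\ln(1-z)\le z\ln4\quad(0\le z\le\tfrac12),\qquad\ln(1+z)\ge z\ln2\quad(0\le z\le1).$$

Removing one item from $S_0$ reduces $1+f_i(S_0)$ by a fraction of at most $1/2$. By (2), these fractions sum to at most $1$ over the items. Hence some $u\in S_0$ has $\Psi(u\mid S_0\setminus\{u\})\le(c\ln4)/k$. For every $v\notin S_0$, submodularity and local optimality give
$$\Psi(v\mid S_0)\le\Psi(v\mid S_0\setminus\{u\})\le\frac{c\ln4+c\ln2}{k}=\frac{3c\ln2}{k}.$$
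Sum this over the items of an optimal solution $O$. The second elementary bound and submodularity yield
$$\sum_i\frac{f_i(O)-f_i(S_0)}{1+f_i(S_0)}\le3c.$$
The average of $f_i(O)/(1+f_i(S_0))$ is therefore at most $4$. By the AM–GM inequality,
$$M_0(O)\le4e^{\Psi(S_0)/c}\le8e^{\Xi(S_0)/c}.$$

Whenever Step 2 deletes an item, $|S|>|L(S)|+k-c$. So there are at most $c$ deletions, and $|S|>|L(S)|$ before each one. Only groups in $L(S)$ contribute to the decrease of $\Xi$. For such a group, $\max\{1,f_i(S)-1\}\ge f_i(S)/2$. One removal thus reduces $\max\{1,f_i(S)\}$ by a fraction of at most $1/2$, and these fractions again sum to at most $1$. The best deletion therefore decreases $\Xi$ by at most $|L(S)|\ln4/|S|\le\ln4$.

After Step 3, every group has value at least $\max\{1,f_i(S)\}$. The output has Nash welfare at least
$$e^{\Xi(S)/c}\ge\tfrac14e^{\Xi(S_0)/c}\ge M_0(O)/32.\qquad∎$$

## 5 Conclusions and Future Work

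The slack determines, up to absolute constants, how well the utility–fairness frontier can be approximated within the budget. Fairness is limited to order $\sqrt\sigma$, and the product of the two factors is limited to order $\sigma$. Among the $p$-means, Nash welfare is the most egalitarian objective that retains a constant factor up to $c=k$.

Several questions remain. Our hardness treats the slack as fixed. At $c=k$ it excludes every constant factor, but it does not show that $k^{-1/2}$ is optimal. The tight bounds concern frontiers and explicit thresholds. Selecting a single solution against the unknown threshold $\tau\cdot\mathtt{OPT}_g$ costs our method a further factor of order $\sqrt\sigma$ in fairness, and we do not claim that this is necessary. Finally, we have not optimized the constants or evaluated the algorithms experimentally.

## A Hardness for Negative Means

**Theorem 10.** *For every fixed rational $p<0$, it is NP-hard to approximate $M_p$ within any constant factor, even for maximum coverage with $c=k$.*

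*Proof.* Put $r=-p$ and $\operatorname{cost}(S)=\sum_if_i(S)^{-r}$, which is infinite if some value is zero. Then $M_p=(\operatorname{cost}/c)^{-1/r}$.

Fix a small rational $\theta>0$ and a large integer $R$. Apply Lemma 2 with $\Gamma\ge R^{1/r}$ and $\varepsilon=\theta/R$. Choose $N$ so that $w:=N/R\ge1/\theta$, and set $c=k=2N+1$. As in Section 3, add a group with function $\kappa|S\cap W|$ on $k$ new items. Let $1/\kappa$ be an integer between $w^{1+1/r}$ and $2w^{1+1/r}$. The conversion to maximum coverage is again polynomial.

In a yes-instance, take the set from Lemma 2(i) and $w$ items of $W$. Its cost is at most
$$w+2N\Gamma^{-r}+(\kappa w)^{-r}\le(3+2^r)w.$$

In a no-instance, consider a solution of finite cost. Let $j$ count the functions of Lemma 2 with value below $4/R$. If $j\ge\theta w$, the cost is at least $\theta(R/4)^rw$. Otherwise, Lemma 2(ii) gives
$$|S\cap W|\le1+\varepsilon N+j\le3\theta w,$$
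so the last group alone costs at least $(3\theta)^{-r}w$.

Choosing first $\theta$ small and then $R$ large makes the gap exceed any given constant. ∎
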